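\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{pr}{Property}
\newtheorem{lm}{Lemma}
\newtheorem{co}{Corollary}
\newcommand{\FB}{{\rm FB}}
\newcommand{\df}{{\rm df}}
\newcommand{\Pc}{{\rm P}_{\rm c}}
\newcommand{\E}{{\rm E}}
\newcommand{\MEq}[1]{\stackrel{{\rm (#1)}}{=}}
\newcommand{\MLeq}[1]{\stackrel{{\rm (#1)}}{\leq}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Exponent Function for Degraded Broadcast Channels with Feedback:
Feedback Gain and Uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study physically degraded broadcast channels with finite alphabets,
two private messages and noiseless feedback. Their capacity region is not
enlarged by feedback and has a single-letter expression. Outside this
region the correct probability of decoding vanishes exponentially. We
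prove that the optimal exponent of this decay behaves differently in both
respects. First, for some channels feedback lowers the exponent, and the
amount can be arbitrarily large. Second, no algorithm which is given
finite alphabets, rational transition probabilities and a rational rate
pair can approximate the exponent with feedback within a fixed additive
error. Hence every computable lower bound of this exponent is arbitrarily
loose for some channels. The second result is obtained by a reduction
from subgroup tests, whose undecidability was established by Bowen,
Chapman, Lubotzky and Vidick.
\end{abstract}

\section{Introduction}

When the rate of a code exceeds the capacity of a discrete memoryless
channel (DMC), its correct probability of decoding vanishes exponentially
in the block length. Arimoto \cite{arimoto} bounded the exponent from
below, and Dueck and K\"orner \cite{dk} found its exact value. The answer
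shares two features with the capacity. It is a single-letter formula, and
it is unchanged by feedback \cite{ckfb}.

Oohama \cite{cost} derived the exact exponent for DMCs with input cost by
an improved form of his recursive method. He suggested that the same
improvement may be possible for five multiterminal systems for which the
recursive method had given lower bounds. For two of them, the one helper
and the Wyner--Ziv source coding systems, exact single-letter exponents
have since been found by Takeuchi and Watanabe \cite{tw} and by Watanabe
\cite{wat}. Another of the five is the physically degraded broadcast
channel (DBC) with feedback \cite{dbcfb}. Its capacity region has both of
the above features, by a theorem of El Gamal \cite{elgamal}. It is
natural to ask whether its exponent has them too.

In this paper we show that it has neither. Theorem \ref{Th:gain} states
that feedback can lower the exponent of a DBC. Theorem \ref{Th:main}
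states that the exponent with feedback is not a computable function of
the channel and the rates. Thus no single letterization with a computable
result can be tight for all DBCs with feedback. The argument has three
parts.
\begin{itemize}
\item[1.] Conditioning on correct decoding can give the weak receiver a
link which the strong receiver hardly observes. For suitable DBCs the
exponent then solves the following problem: keep the output of this link
uniform, and minimize the entropy of the interference which it causes at
the strong receiver.
\item[2.] Let the link drop one packet out of many, and let the
interference consist of sparse noisy samples. The sender learns through
feedback which packet was dropped. We show that it can reach the minimum
only by retransmitting dropped bits without coding. This gives a matching
between different time instants.
\item[3.] We let the packets carry secret-shared labels. The matching
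then defines permutations of the time instants, and the input alphabet
imposes relations on them. Whether the relations can be satisfied is
undecidable \cite{bclv,bcv}.
\end{itemize}

Several ideas come from earlier work. Conditioning on correct decoding is
the change of measure argument of \cite{tyagi,tw,wat}. Retransmission of
overheard packets is familiar from broadcast erasure channels \cite{gt}.
The closest work in method is the proof that the quantum capacity is
uncomputable \cite{quantum}. It also starts from subgroup tests, and it
obtains a matching of bits by differentiating entropies of random
subsets. The use of sparse observations to control correlations goes back
at least to Montanari \cite{montanari}. For uncomputability results on
capacities of classical networks, see \cite{gauss} and the references
therein. In our setting the capacity region is computable, and the
converse must hold for a sender which observes all past outputs.

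The alphabets in our reduction grow with the instance. We do not exhibit
a single channel whose exponent is an uncomputable number, and we make no
claim about rates near the boundary of the capacity region.

\section{Exponent Functions on the Correct Probability of Decoding}

\subsection{Capacity Results for Degraded Broadcast Channels}

All alphabets are finite and logarithms are natural. We write
$[n]:=\{1,\ldots,n\}$, and $h_2$ is the binary entropy function. A DBC is
a memoryless channel of the form
$$W(y,z|x)=W_1(y|x)W_2(z|y),\quad
(x,y,z)\in{\cal X}\times{\cal Y}\times{\cal Z}.$$
The messages $K$ and $L$ are independent and uniform on $[M_1]$ and
$[M_2]$. A feedback code of length $n$ consists of encoders
$X_t=\varphi_t(K,L,Y^{t-1},Z^{t-1})$, $t\in[n]$, and decoders
$\psi_1,\psi_2$. Its correct probability of decoding is
$$\Pc:=\Pr\{\psi_1(Y^n)=K,\ \psi_2(Z^n)=L\}.$$
Stochastic encoders are mixtures of deterministic ones and do not
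increase the optimal $\Pc$. In a code without feedback, $X_t$ depends
only on $(K,L)$.

\begin{Th}[Bergmans, Gallager, see \cite{ck}; El Gamal \cite{elgamal}]
With or without feedback, the capacity region of a DBC consists of the
nonnegative pairs with $R_1\le I(X;Y|U)$ and $R_2\le I(U;Z)$ for some
Markov chain $U\leftrightarrow X\leftrightarrow Y\leftrightarrow Z$ with
$|{\cal U}|\le|{\cal X}|+1$.
\end{Th}

\subsection{Problem Set-up and Previous Results}

Define
$$G_\FB(R_1,R_2|W):=\inf_{n\ge1}\ \min\left(-\frac1n\right)\log\Pc,$$
where the minimum is over feedback codes of length $n$ with
$M_i\ge{\rm e}^{nR_i}$, $i=1,2$. By subadditivity the infimum is also the
limit as $n\to\infty$. For $\mu,\lambda\in[0,1]$, define
$$\Omega_\FB^{(\mu,\lambda)}(W):=\sup\frac1n
\log\left(M_1^\mu M_2^\lambda\Pc\right),$$
where the supremum is over all $n$ and all feedback codes. Codes without
feedback define $G$ and $\Omega^{(\mu,\lambda)}$ in the same way.

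\begin{pr}\label{pr:G}
The following hold with feedback, with feedback from one receiver only,
and without feedback.
\begin{itemize}
\item[a)] $G_\FB$ is nondecreasing in each rate, and
$$\Omega_\FB^{(\mu,\lambda)}(W)=
\sup_{R_1,R_2\ge0}\{\mu R_1+\lambda R_2-G_\FB(R_1,R_2|W)\}.$$
The supremum may be restricted to $R_1\le\log|{\cal Y}|$,
$R_2\le\log|{\cal Z}|$.
\item[b)] For the $k$-fold product channel,
$G_\FB(kR_1,kR_2|W^k)=kG_\FB(R_1,R_2|W)$.
\end{itemize}
\end{pr}

The proof is given in the Appendix. The previous result on $G_\FB$ is as
follows.

\begin{Th}[Oohama \cite{dbcfb}]\label{Th:oohama}
$G_\FB$ has an explicit single-letter lower bound which is positive at
every rate pair outside the capacity region.
\end{Th}

\section{Main Results}

\begin{Th}\label{Th:gain}
For every $c>0$ there exist a DBC $W$ and a rate pair such that
$$G_\FB(R_1,R_2|W)\le G(R_1,R_2|W)-c.$$
\end{Th}

An {\it instance} consists of finite alphabets, a DBC with rational
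transition probabilities, and a rational rate pair.

\begin{Th}\label{Th:main}
The set of pairs of an instance and a rational number $g$ such that
$G_\FB(R_1,R_2|W)>g$ is not recursively enumerable. Moreover, for every
$c>0$, no algorithm approximates $G_\FB$ within $c$ on all instances.
\end{Th}

Both theorems remain true if only one of the two outputs is fed back. We
call a function $F$ of the instance {\it enumerable from below} if the
true statements $F>g$, $g$ rational, are recursively enumerable. Examples
are computable max-min expressions with auxiliary alphabets of computably
bounded size, and suprema of such expressions over rational parameters.

\begin{co}\label{co:loose}
If $F\le G_\FB$ and $F$ is enumerable from below, then $G_\FB-F$ is
unbounded on the set of instances.
\end{co}

These results follow from two propositions. To state them we define an
auxiliary problem. For a random variable $U$ on ${\cal U}$, its {\it
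deficiency} given $V$ is
$$\df(U|V):=\log|{\cal U}|-H(U|V).$$
When ${\cal U}$ depends on $V$, the first term is averaged.

A {\it system} is a pair of maps between finite sets,
$$\beta:{\cal J}\times{\cal D}\to{\cal T},\qquad
\gamma:{\cal J}\times{\cal D}\times{\cal E}\to{\cal C},$$
such that $J\mapsto(\beta(J,\theta))_{\theta\in{\cal D}}$ is injective. A
random pair $(J^n,\Theta^n)$ is {\it causal} if each $\Theta_t$ is
uniform on ${\cal D}$ and independent of $(J^t,\Theta^{t-1})$. In this
case $(\Theta_t,\ldots,\Theta_n)$ is independent of $(J^t,\Theta^{t-1})$.
Let $E^n$ be uniform on ${\cal E}^n$ and independent of $(J^n,\Theta^n)$,
and set
$$T_t:=\beta(J_t,\Theta_t),\qquad C_t:=\gamma(J_t,\Theta_t,E_t).$$
The {\it value} of the system is
$$\kappa_\FB:=\lim_{\delta\downarrow0}\ \inf\left\{\frac1nH(C^n|\Theta^n):
n\ge1,\ (J^n,\Theta^n)\mbox{ causal},\
\df(T^n|\Theta^n)\le n\delta\right\}.$$
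We define $\kappa_0$ in the same way, with $J^n$ independent of
$\Theta^n$.

Given a system, an integer $Q\ge2$ and a rational $\eta\in(0,1)$, we
define a DBC $W_{Q,\eta}$ with input $(J,V)\in{\cal J}\times[Q]$.
\begin{itemize}
\item $W_1$ draws $\Theta$ and $E$ uniformly and forms $T$ and $C$. It
draws a table $A\in[Q]^{\cal C}$ with $A(C)=V$, whose other entries are
independent and uniform. It outputs $Y=(\Theta,A,Y')$, where $Y'=T$ with
probability $\eta$ and $Y'$ is an erasure otherwise.
\item $W_2$ outputs $Z=(\Theta,Z')$. Here $Z'=Y'$ if $Y'$ is not an
erasure, and $Z'$ is uniform on ${\cal T}$ otherwise.
\end{itemize}
Set $q:=|{\cal T}|$ and $p:=\Pr\{Z'=T\}=\eta+(1-\eta)/q$. For
$b\in(0,1/2)$, set
$$\omega(\kappa):=\log p+(1-b)\log q+b^2(\log Q-\kappa).$$

\begin{pro}\label{pro:channel}
For every system we have the following.
\begin{itemize}
\item[a)] For all $Q,\eta,b$, we have
$\Omega_\FB^{(b^2,1-b)}(W_{Q,\eta})\ge\omega(\kappa_\FB)$. Feedback of
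$\Theta$ alone suffices for this bound.
\item[b)] If $\kappa<\kappa_\FB$, there exist $Q$ and rational $\eta,b$
with $\Omega_\FB^{(b^2,1-b)}(W_{Q,\eta})<\omega(\kappa)$. The same holds
for $\Omega^{(b^2,1-b)}$ if $\kappa<\kappa_0$.
\end{itemize}
\end{pro}

A {\it test} consists of a finite set $\Sigma$, a ball $\mathbb B$ of
positive radius around the identity $1$ in the free group on $\Sigma$,
and a nonempty family $\mathbb A$ of subsets of $\mathbb B$ containing
$1$. Consider a right action of the free group on a nonempty finite set.
A point $i$ is {\it accepted} if
$\{w\in\mathbb B:i\cdot w=i\}\in\mathbb A$. Let ${\rm val}$ be the
supremum, over finite actions, of the fraction of accepted points.

\begin{Th}[Bowen, Chapman, Lubotzky and Vidick \cite{bclv}; Bowen,
Chapman and Vidick \cite{bcv}]\label{Th:test}
There is an algorithm which maps each Turing machine to a test with the
following property. If the machine halts, some finite action has all its
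points accepted. Otherwise ${\rm val}<1$.
\end{Th}

This is Main Theorem II of \cite{bclv} combined with Theorem 1.1 of
\cite{bcv}. A subgroup test is defined there as a distribution on
finitely many conditions on the stabilizer. We have taken the conjunction
of the conditions of positive probability. If it is unsatisfiable, the
machine does not halt, and we substitute any fixed test with
${\rm val}<1$.

\begin{pro}\label{pro:test}
From a test and integers $U,m\ge2$ one can compute a system ${\sf
S}_{U,m}$ and, to any precision, a real number $\kappa_{U,m}$, such that
the following hold.
\begin{itemize}
\item[a)] If some finite action has all its points accepted, then
$\kappa_\FB({\sf S}_{U,m})\le\kappa_{U,m}$ for all $U,m$.
\item[b)] If $\kappa_\FB({\sf S}_{U,m})\le\kappa_{U,m}$ for a fixed $U$
and all $m$, then ${\rm val}\ge1-|\mathbb B|/U$.
\end{itemize}
\end{pro}

Proposition \ref{pro:channel} and the main results are proved in Section
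\ref{sec:proof}. Proposition \ref{pro:test} is proved in Section
\ref{sec:test}.

\section{Proof of the Results}\label{sec:proof}

The deficiency is a conditional divergence from the uniform distribution.
It obeys the chain rule, the data processing inequality and Pinsker's
inequality, and $\df(U|V,V')=\df(U|V)+I(U;V'|V)$. We also use the
following standard facts, whose proofs are recalled in the Appendix. Part
a) is a form of Shearer's inequality, and part b) is Marton's coupling
\cite{marton}.

\begin{pr}\label{pr:df}$\quad$
\begin{itemize}
\item[a)] Let ${\cal A}_i\subseteq[n]$ be sets determined by $V$, such
that each index lies in at most $M$ of them. Then
$\sum_i\df(U_{{\cal A}_i}|V)\le M\,\df(U^n|V)$.
\item[b)] Suppose that ${\cal F}_t$ determines
$({\cal F}_{t-1},U_{t-1})$ and that $\sum_t\df(U_t|{\cal F}_t)\le
n\epsilon$. Then there is $\tilde U^n$ such that $\tilde U_t$ is uniform
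given $({\cal F}_t,\tilde U^{t-1})$ and $\sum_t\Pr\{U_t\ne\tilde U_t\}\le
n\sqrt{\epsilon/2}$.
\item[c)] If $\sum_t\Pr\{U_t\ne\tilde U_t\}=n\epsilon$, then
$H(U^n|\tilde U^n)\le n[h_2(\epsilon)+\epsilon\log|{\cal U}|]$.
\end{itemize}
\end{pr}

{\it Proof of Proposition \ref{pro:channel} part a):} We may assume
$\kappa_\FB<\infty$. Take a causal pair with $\df(T^n|\Theta^n)\le
n\delta$ and $H(C^n|\Theta^n)\le n(\kappa_\FB+\delta)$. By causality we
can write $J_t=\Psi_t(\Theta^{t-1})$, where the random strategy $\Psi$ is
independent of $\Theta^n$. Let $V^n$ be uniform and independent of
$\Psi$. Then $A^n$ is uniform given $\Theta^n$, and
\begin{align*}
I(\Psi;\Theta^n,T^n)&=H(T^n|\Theta^n)\ge n(\log q-\delta),\\
I(V^n;\Theta^n,A^n)&\ge n|{\cal C}|\log Q-
\left[H(C^n|\Theta^n)+n(|{\cal C}|-1)\log Q\right]
\ge n(\log Q-\kappa_\FB-\delta).
\end{align*}
Over many blocks, use independent random codebooks with letters $\Psi$
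for $L$ and letters $V^n$ for $K$. Apply the channel coding theorem to
each message, treating the other as noise. We obtain codes with rates
within $\delta$ of the above bounds such that, with probability at least
$1/2$, $L$ is recovered from the sequence of $(\Theta,T)$ and $K$ from
that of $(\Theta,A)$. If a bound is not positive, we use a single
message.

The encoder uses only the feedback of $\Theta$. Hence the event that
$Z'=T$ at every letter is independent of these decoding events, and it
has probability $p$ per letter. Letting the number of blocks grow and
then $\delta\to0$, we obtain part a). \done

We now turn to part b). Fix $Q,\eta,\kappa$ and put $\mu=b^2$,
$\lambda=1-b$. Suppose that for arbitrarily small $b$ there is a code
with
\begin{equation}
\log(M_1^\mu M_2^\lambda\Pc)\ge n[\omega(\kappa)-b^3].\label{eq:good}
\end{equation}
In this section $o(n)$ means $n$ times a quantity which tends to zero as
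$b\to0$, uniformly over such codes.

Identify ${\cal T}$ with the integers modulo $q$, and set
$\Delta_t:=Z'_t-T_t$. Let $B_t$ indicate that $Y'_t$ is not an erasure,
and let $A_t^\circ$ be the list of the $|{\cal C}|-1$ entries of $A_t$
other than $A_t(C_t)$. The noise variables
$N_t:=(\Theta_t,\Delta_t,B_t,E_t,A^\circ_t)$ are i.i.d.\ and independent
of $(K,L)$. The history ${\cal F}_t:=(K,L,N^{t-1})$ determines the input
$(J_t,V_t)$ and all past outputs.

We now condition on correct decoding. All probabilities and entropies in
the next two lemmas refer to the conditioned distribution.

\begin{lm}\label{lm:tilt}
Under (\ref{eq:good}) we have
\begin{align}
&H(K|L)\ge n(\log Q-\kappa)-o(n),\label{eq:K}\\
&\df(\Theta^n,T^n)=o(n),\label{eq:T}\\
&\textstyle\sum_t\df(\Theta_t,E_t,A_t^\circ|{\cal F}_t)=o(n),
\label{eq:noise}\\
&\textstyle\sum_t\Pr\{B_t=1\}\le n\eta q+o(n),\label{eq:leak}\\
&H(J^n|L,\Theta^n)=o(n).\label{eq:J}
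\end{align}
\end{lm}

{\it Proof:} The divergence of the conditioned distribution from the
original one is $-\log\Pc$. By the chain rule,
$$-\log\Pc=\log(M_1M_2)-H(K,L)+D_1+D_2.$$
Here $D_1$ is the sum of the divergences of $(\Theta_t,\Delta_t)$ given
${\cal F}_t$, and $D_2$ is the sum of those of $(B_t,E_t,A_t^\circ)$
given $({\cal F}_t,\Theta_t,\Delta_t)$. Since $\log M_1\ge H(K|L)$ and
$\log M_2\ge H(L)$,
\begin{equation}
\log(M_1^\mu M_2^\lambda\Pc)\le\mu H(K|L)+\lambda H(L)-D_1-D_2.
\label{eq:change}
\end{equation}
Set
\begin{align*}
d_1&:=\df(Z^n),& d_2&:=\textstyle\sum_tI(Z_t;{\cal F}_t|L,Z^{t-1}),&
d_3&:=\textstyle\sum_t\df(\Theta_t|{\cal F}_t),\\
H_0&:=\textstyle\sum_tH(\Theta_t,\Delta_t|{\cal F}_t),&
\epsilon&:=\textstyle\frac1n\sum_t\Pr\{\Delta_t\ne0\},&
c&:=\log\frac{pq}{1-\eta}>0.
\end{align*}
We have $H(Z^n|L)=H_0+d_2$, and $L$ is a function of $Z^n$. Therefore
\begin{align*}
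H(L)&=n\log(|{\cal D}|q)-d_1-d_2-H_0,\\
D_1&=n\log|{\cal D}|-H_0-n\log p+nc\epsilon.
\end{align*}
For $b\log q\le c/4$, these equalities give
\begin{align}
\lambda H(L)-D_1-n(\log p+\lambda\log q)
&=-\lambda(d_1+d_2)-b(n\log|{\cal D}|-H_0)-nc\epsilon\notag\\
&\MLeq{a}-\lambda(d_1+d_2)-bd_3
+nb[h_2(\epsilon)+\epsilon\log q]-nc\epsilon\notag\\
&\MLeq{b}-\lambda(d_1+d_2)-bd_3-nc\epsilon/2+nb\,{\rm e}^{-c/(4b)}.
\label{eq:bob}
\end{align}
Step (a) uses Fano's inequality for $\Delta_t$. Step (b) uses
$h_2(\epsilon)\le a\epsilon+{\rm e}^{-a}$ with $a=c/(4b)$. From
(\ref{eq:good}), (\ref{eq:change}) and (\ref{eq:bob}),
$$\lambda(d_1+d_2)+bd_3+nc\epsilon/2+D_2\le
b^2\left[H(K|L)-n(\log Q-\kappa)+o(n)\right].$$
The left member is nonnegative, which proves (\ref{eq:K}). Since
$H(K|L)\le n\log|{\cal Y}|$, each of $d_1,d_2,d_3,n\epsilon,D_2$ is
$o(n)$.

Now (\ref{eq:T}) follows from Property \ref{pr:df} part c). The left
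member of (\ref{eq:noise}) is at most $d_3+D_2$. Under the original
distribution, the probability of $B_t=1$ given $\Delta_t$ is at most
$\eta/p\le\eta q$. Hence (\ref{eq:leak}) follows from Pinsker's
inequality.

It remains to prove (\ref{eq:J}). We have $H(Z^n|L)\le n\log|{\cal
D}|+o(n)$ and $\sum_tH(\Theta_t|L,Z^{t-1})\ge n\log|{\cal D}|-d_3$.
Hence $\sum_tH(Z'_t|\Theta_t,L,Z^{t-1})=o(n)$. Since $\epsilon\to0$,
there are predictors of $T_t=\beta(J_t,\Theta_t)$ from
$(\Theta_t,L,Z^{t-1})$ whose error probabilities sum to $o(n)$. Since
$d_3=o(n)$, this remains true when $\Theta_t$ is replaced by a uniform
variable independent of ${\cal F}_t$. Thus $\beta(J_t,\theta)$ can be
predicted from $(L,Z^{t-1})$ for every $\theta$. By injectivity and
Fano's inequality, $\sum_tH(J_t|L,Z^{t-1})=o(n)$. Finally,
$$H(J^n,\Delta^n|L,\Theta^n)\le
\sum_t\left[H(J_t|L,Z^{t-1})+H(\Delta_t)\right]=o(n),$$
which proves (\ref{eq:J}). \done

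By (\ref{eq:noise}) and (\ref{eq:J}),
\begin{equation}
\df(\Theta^n,E^n,A^{\circ n}|K,L)=o(n),\qquad
\df(E^n,A^{\circ n}|K,L,\Theta^n,J^n)=o(n).\label{eq:indep}
\end{equation}
Thus $J^n$ may depend on the fed back $\Theta^n$, but it is almost
independent of $E^n$.

\begin{lm}\label{lm:alice}
Under (\ref{eq:good}) we have
$$H(\Theta^n,C^n)\le
n(\log|{\cal D}|+\kappa+\epsilon_\eta+\epsilon_Q)+o(n).$$
Here $\epsilon_\eta$ does not depend on $Q$ and tends to zero as
$\eta\to0$, while $\epsilon_Q$ does not depend on $\eta$ and tends to
zero as $Q\to\infty$.
\end{lm}

{\it Proof:} By (\ref{eq:leak}), $H(Y'^n)\le n\epsilon_\eta+o(n)$ for
such an $\epsilon_\eta\le\log(q+1)$. Since $K$ is a function of $Y^n$,
\begin{equation}
H(K)\le n(\log|{\cal D}|+|{\cal C}|\log Q+\epsilon_\eta)
-H(\Theta^n,A^n|K)+o(n).\label{eq:HK}
\end{equation}
Let ${\cal G}_t:=(K,\Theta^{t-1},A^{t-1})$. The pair $(A_t,C_t)$
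determines $(V_t,A_t^\circ)$, and ${\cal F}_t$ determines
$(V_t,{\cal G}_t)$. Hence
$$H(\Theta_t,A_t|{\cal G}_t)\ge H(V_t|{\cal G}_t)
+H(\Theta_t,A_t^\circ|{\cal F}_t)-\log|{\cal C}|.$$
Summing over $t$ and using (\ref{eq:K}), (\ref{eq:noise}) and
(\ref{eq:HK}), we obtain
$$\sum_tH(V_t|{\cal G}_t)\le n[\kappa+\log|{\cal C}|+\log(q+1)]+o(n).$$

Consider the list of values whose probability for $V_t$, given ${\cal
G}_t$, is at least $Q^{-1/2}$. It has at most $\sqrt Q$ members. By
Markov's inequality, it misses $V_t$ with probability $O(1/\log Q)$ on
average over $t$. By (\ref{eq:noise}), it contains an entry of
$A_t^\circ$ with average probability at most $|{\cal C}|/\sqrt Q+o(1)$.
Outside these two events, $C_t$ is the only position of $A_t$ whose entry
is in the list. By Fano's inequality,
$H(C^n|K,\Theta^n,A^n)\le n\epsilon_Q+o(n)$. Together with
(\ref{eq:indep}), this gives
\begin{align*}
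H(\Theta^n,A^n|K)&\ge H(\Theta^n,C^n,A^{\circ n}|K)-n\epsilon_Q-o(n)\\
&\ge H(\Theta^n,C^n|K)+n(|{\cal C}|-1)\log Q-n\epsilon_Q-o(n).
\end{align*}
Moreover, by (\ref{eq:J}) and (\ref{eq:indep}),
$$I(K;\Theta^n,C^n)\le I(K;L,\Theta^n,E^n,J^n)\le I(K;L)+o(n).$$
Substituting the last two bounds into (\ref{eq:HK}), we have
$$H(K|L)\le n(\log|{\cal D}|+\log Q+\epsilon_\eta+\epsilon_Q)
-H(\Theta^n,C^n)+o(n).$$
The lemma now follows from (\ref{eq:K}). \done

{\it Proof of Proposition \ref{pro:channel} part b):} Choose $\eta,Q$ so
that $\kappa+\epsilon_\eta+\epsilon_Q<\kappa_\FB$. If the assertion fails
for every rational $b$, codes with (\ref{eq:good}) exist for arbitrarily
small $b$.

By (\ref{eq:noise}) and Property \ref{pr:df} part b), we can change
$\Theta^n$ in $o(n)$ expected positions to obtain $\tilde\Theta^n$ such
that $(J^n,\tilde\Theta^n)$ is causal. By (\ref{eq:indep}) and Property
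\ref{pr:df} part c), $\df(E^n|J^n,\tilde\Theta^n)=o(n)$. Apply Property
\ref{pr:df} part b) again, with the histories
$(J^n,\tilde\Theta^n,E^{t-1})$. It changes $E^n$ in $o(n)$ expected
positions into a uniform sequence independent of $(J^n,\tilde\Theta^n)$.

These changes alter $H(\Theta^n,T^n)$ and $H(\Theta^n,C^n)$ by $o(n)$.
Hence (\ref{eq:T}) and Lemma \ref{lm:alice} give
$\kappa_\FB\le\kappa+\epsilon_\eta+\epsilon_Q$, a contradiction. Without
feedback, ${\cal F}_1$ determines $J^n$. Then $\tilde\Theta^n$ is
independent of $J^n$, and the same argument applies to $\kappa_0$. \done

{\it Proof of Theorem \ref{Th:gain}:} Let $J=(J(1),J(2))\in\{0,1\}^2$,
${\cal D}={\cal E}=\{1,2\}$, and
$$T=J(\Theta),\qquad C=(E,J(E)).$$
If $J^n$ is independent of $\Theta^n$, then $C^n$ is independent of
$\Theta^n$ and has the distribution of $(\Theta^n,T^n)$. Hence
$\kappa_0=2\log2$.

For a causal pair, start with two uniform bits, and after time $t$
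replace only the bit in position $\Theta_t$ by a fresh uniform bit. No
bit appears twice in $T^n$, so $\df(T^n|\Theta^n)=0$. With probability
$1/4$ we have $E_{t+1}=E_t\ne\Theta_t$, and then $C_{t+1}=C_t$. Hence
$\kappa_\FB\le\frac74\log2$.

By Proposition \ref{pro:channel} with $\kappa=\frac74\log2$, some DBC
satisfies $\Omega^{(\mu,\lambda)}<\Omega_\FB^{(\mu,\lambda)}$. By
Property \ref{pr:G} part a), $G_\FB<G$ at some rate pair. By part b),
products of this channel make the gap arbitrarily large. \done

{\it Proof of Theorem \ref{Th:main} and Corollary \ref{co:loose}:} Given
a Turing machine, form the test of Theorem \ref{Th:test}. For each
$(U,m,Q,\eta,b)$, form the DBC $W_{Q,\eta}$ of the system ${\sf
S}_{U,m}$. By Propositions \ref{pro:channel} and \ref{pro:test}, the
machine does not halt if and only if
\begin{equation}
\Omega_\FB^{(b^2,1-b)}(W_{Q,\eta})<\omega(\kappa_{U,m})\label{eq:cert}
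\end{equation}
for some $(U,m,Q,\eta,b)$ with $\eta,b$ rational.

Restrict the supremum in Property \ref{pr:G} part a) to a finite rational
grid of mesh $\epsilon$. Since $G_\FB$ is nondecreasing, rounding the
rates down shows that this loses at most $2\epsilon$. Hence, whenever
(\ref{eq:cert}) holds, it is certified by finitely many true statements
of the form $G_\FB>g$. If such statements were recursively enumerable, so
would be the set of non-halting machines. This proves the first
assertion.

Suppose that $F$ is enumerable from below and $G_\FB-c\le F\le G_\FB$. By
Property \ref{pr:G} part b),
$$G_\FB(R_1,R_2|W)=\sup_k\frac1kF(kR_1,kR_2|W^k).$$
Then $G_\FB$ is enumerable from below, which is impossible. This proves
the corollary. An approximation within a constant would give such an $F$
after subtracting a rational constant. This proves the second assertion.
\done

Since $\Theta$ is part of both outputs, these proofs also cover feedback
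from either receiver alone.

\section{Systems Associated with Subgroup Tests}\label{sec:test}

This section contains the proof of Proposition \ref{pro:test}.

\subsection{Construction and Direct Part}

A {\it label} is a pair of a color in $[|\mathbb B|]$ and a name in
$[U]$. A {\it chart} is a map $x$ from $\mathbb B$ to labels such that
$\{w:x(w)=x(1)\}\in\mathbb A$. For $s\in\Sigma\cup\{1\}$, set
$\mathbb B_s:=\{w\in\mathbb B:sw\in\mathbb B\}$ and
$${\rm out}_s(x):=(x(w))_{w\in\mathbb B_s},\qquad
{\rm in}_s(x):=(x(sw))_{w\in\mathbb B_s}.$$
Write labels in a fixed binary code. Then ${\rm out}(x):=({\rm
out}_s(x))_s$ and ${\rm in}(x):=({\rm in}_s(x))_s$ are binary strings of
a common length $k_0$. We call such strings {\it payloads}. Each position
$k\in[k_0]$ belongs to one $s$. The part with $s=1$ determines the chart.

A {\it packet} with a given payload consists of the following bits, where
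sums are modulo two.
\begin{itemize}
\item For each $s$, a {\it hub} $h_s$.
\item For each $k\in[k_0]$, an {\it outer group} of $2k_0+9$ bits, called
{\it shares}, whose sum is the $k$-th bit of the payload.
\item For each share $g$ of position $k$, an {\it inner group} of $k+2$
bits whose sum is $gh_s$, where $k$ belongs to $s$.
\end{itemize}
Thus a packet has one part for each $s$. Let $d$ be the number of its
bits. A {\it mask} deletes one bit from every group and leaves a binary
string of fixed length. Let ${\cal S}$ be the set of all binary strings
of this length. For every payload and every mask, deletion is a bijection
from the packets with that payload onto ${\cal S}$. Consequently, in a
uniform packet with a given payload, any set of bits containing no
complete group is uniform.

Set
$$\tau_0:=4^{-m},\quad\tau_0':=\tau_0/m,\quad
\delta:=\tau_0\tau_0'/m,\quad N:=1+\lceil(d+1)/\delta\rceil.$$
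The system ${\sf S}_{U,m}$ is as follows.
\begin{itemize}
\item $J$ consists of two charts $x,x'$, packets $P_1,\ldots,P_N$ with
payload ${\rm out}(x)$, and a {\it return packet} $S'$ with payload
${\rm in}(x')$.
\item $\Theta$ consists of an index $j\in[N]$ and a mask. We call
$S:=P_j$ the {\it dropped packet}.
\item $T\in[U]\times{\cal S}^N$ consists of the name of $x'(1)$, the
masked $S'$, and the masked $P_i$ for $i\ne j$.
\item To {\it sample} a packet is to choose one of its $d$ bits
uniformly, and to report its location and its value, the latter flipped
with probability $1/3$. The variable $C$ records a sample of $S$ with
probability $\tau_0$ and, independently, a sample of $S'$ with
probability $\tau_0'$.
\end{itemize}
Every bit of every packet appears in $T$ for some $\Theta$, so the
injectivity condition holds. The sampling probabilities are rational, so
$C$ is a function of $(J,\Theta)$ and a uniform variable $E$.

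Given a causal pair, sample each $S_t$ with probability $\tau$ and each
$S'_t$ with probability $\tau'$. Let $\Pi$ record the sampled locations
and let $O$ record the reported values. Define
$$F(\tau,\tau'):=\frac1n\df(O|\Pi,\Theta^n)
=(\tau+\tau')\log2-\frac1nH(O|\Pi,\Theta^n).$$
Let $H_*$ be the entropy of the sampled locations in one letter $C$, plus
$(\tau_0+\tau_0')\log2$. Then
$H(C^n|\Theta^n)=n[H_*-F(\tau_0,\tau_0')]$. We set
$$\kappa_{U,m}:=H_*-\frac{\phi\,\tau_0\tau_0'}{d},\qquad
\phi:=\log2-h_2(4/9).$$
The number $\phi$ is the mutual information between two independent noisy
reports of one uniform bit.

{\it Proof of Proposition \ref{pro:test} part a):} Let the action be on
$[n_0]$. The graph joining $i$ to $i\cdot w\ne i$, $w\in\mathbb B$, has
degree less than $|\mathbb B|$. Fix a proper coloring with $|\mathbb B|$
colors. We use $\ell$ blocks of length $n_0$, so that $n=\ell n_0$.

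In each block, give every point its color and a fresh uniform name. Let
$x_i(w)$ be the label of $i\cdot w$. Then $x_i$ is a chart, and ${\rm
in}_s(x_i)={\rm out}_s(x_{i\cdot s})$. At letter $i$ of the block, use
$x_i$ and $N$ independent uniform packets with payload ${\rm out}(x_i)$.
At letter $i$ of the next block, take $x'=x_i$. As the $s$-part of $S'$,
take the $s$-part of the packet dropped at letter $i\cdot s$ of the
preceding block. In the first block, $(x',S')$ is fixed arbitrarily. This
pair is causal.

Each part of a packet enters $T^n$ at most once. Outside the first block,
the masked parts are therefore independent and uniform given $\Theta^n$
and the labels. The names are uniform as well. Hence
$\df(T^n|\Theta^n)\le(n/\ell)\log|{\cal T}|$.

There are $d(n-n_0)$ disjoint pairs of a dropped bit and its returned
copy. Both members of a pair are sampled with probability
$\tau_0\tau_0'/d^2$, and their reports then have deficiency $\phi$. By
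Property \ref{pr:df} part a),
$F(\tau_0,\tau_0')\ge(1-1/\ell)\phi\tau_0\tau_0'/d$. Letting
$\ell\to\infty$ completes the proof. \done

\subsection{Uniformity of Dropped and Returned Bits}

We now fix $U$ and assume the hypothesis of part b). For each $m$ there
is a causal pair, of some length $n$, with
\begin{equation}
\df(T^n|\Theta^n)\le n\delta,\qquad
F(\tau_0,\tau_0')\ge\phi\tau_0\tau_0'/d-\delta.\label{eq:hyp}
\end{equation}
From now on $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. Implied
constants depend only on the test and $U$. Note that $d$ does not depend
on $m$.

\begin{lm}\label{lm:drop}
For each $t$, let $O_t$ be a fixed set of bits of $S_t$ containing no
complete group. Then $\df(O^n|\Theta^n)\le n\delta$.
\end{lm}

{\it Proof:} Let ${\cal G}_t:=(x_t,S^{t-1},T^{t-1},\Theta^{t-1})$ and
$a_{t,i}:=\log|{\cal S}|-H(P_{t,i}|{\cal G}_t)$. The variable $\Theta_t$
is independent of $(J_t,{\cal G}_t)$, and masking is a bijection given
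$x_t$. Hence
$$\df(T_t|{\cal G}_t,\Theta_t)\ge\frac1N\sum_j\sum_{i\ne j}a_{t,i}
=(N-1)\left[\log|{\cal S}|-H(S_t|{\cal G}_t,\Theta_t)\right].$$
Since $S_t$ determines $x_t$, the sum of the left members over $t$ is at
most $\df(T^n|S^n,\Theta^n)\le n(\delta+d)$. By causality,
$$H(S_t|x_t,S^{t-1},\Theta^n)=H(S_t|x_t,S^{t-1},\Theta^t)
\ge H(S_t|{\cal G}_t,\Theta_t).$$
By the choice of $N$, it follows that
$$\sum_t\left[\log|{\cal S}|-H(S_t|x_t,S^{t-1},\Theta^n)\right]
\le n\delta.$$
The $t$-th term is the conditional divergence of $S_t$ from a uniform
packet with payload ${\rm out}(x_t)$. By data processing, it is at least
$\df(O_t|O^{t-1},\Theta^n)$. \done

Return packets need not satisfy Lemma \ref{lm:drop}, because the sender
may reuse a bit after learning that it was masked. The following weaker
bound is sufficient.

\begin{lm}\label{lm:return}
Select each return packet independently with probability $\tau'$, and
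read at most two of its bits. Let the choices $\Pi^n$ be independent
across letters and independent of $(J^n,\Theta^n)$. Let $O_t$ be the bits
read at time $t$. Then
$$\df(O^n|\Pi^n,\Theta^n)\le3n\tau'(\delta+2\tau').$$
\end{lm}

{\it Proof:} We have
\begin{align*}
\df(O_t|O^{t-1},\Pi^n,\Theta^n)
&\MEq{a}\df(O_t|O^{t-1},\Pi^t,\Theta^{t-1})\\
&\le\df(O_t|O^{t-1},T^{t-1},\Pi^t,\Theta^{t-1})\\
&\MLeq{b}3\tau'\,\df(T_t|O^{t-1},T^{t-1},\Pi^{t-1},\Theta^t).
\end{align*}
Step (a) follows from causality. Step (b) holds because $\Theta_t$ is
independent of $J_t$ and the past, and its mask spares two given bits
with probability at least $1/3$. The sum over $t$ of the last
deficiencies is at most
$\df(T^n|O^n,\Pi^n,\Theta^n)\le n(\delta+2\tau')$. \done

We call a random variable $\Xi$ {\it light} if it includes $\Theta^n$ and
$I(\Xi;J^n|\Theta^n)=o(n)$. For light $\Xi$ we have the following.
\begin{itemize}
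\item[(U1)] For $O^n$ as in Lemma \ref{lm:drop}, $\df(O^n|\Xi)=o(n)$,
uniformly in the choice of the sets.
\item[(U2)] If $V_t$ consists of one or two bits of $S'_t$ at fixed
locations, then $\sum_t\df(V_t|\Xi)=o(n)$.
\item[(U3)] $\df(T^n|\Xi)=o(n)$.
\end{itemize}
Statements (U1) and (U3) follow from Lemma \ref{lm:drop} and
(\ref{eq:hyp}). For (U2), apply Lemma \ref{lm:return} with choices
independent of $(J^n,\Xi)$. By Property \ref{pr:df} part a),
$$\tau'\sum_t\df(V_t|\Xi)\le\df(O^n|\Pi^n,\Xi)\le
3n\tau'(\delta+2\tau')+I(\Xi;J^n|\Theta^n).$$
Letting $\tau'$ tend to zero sufficiently slowly gives (U2).

\subsection{Matching of Bits}

We use the index $k$ for the $dn$ bits of $S^n$ and the index $l$ for the
$dn$ bits of $S'^n$. We write $z_k$ and $z_l$ for their values. The next
lemma is the main step of the converse.

\begin{lm}\label{lm:match}
There exist a light $\Xi$, a map $l\mapsto k(l)$ and bits $c_l$, the
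latter two determined by $\Xi$, such that
\begin{equation}
\sum_l\Pr\{z_l\ne z_{k(l)}+c_l\}=o(n).\label{eq:match}
\end{equation}
\end{lm}

{\it Proof:} We first compute the derivatives of $F$. Let
$\Xi=(\Theta^n,\Pi,O)$ be the result of sampling at rates $(\tau,\tau')$.
Let $I_\Xi(k,l)$ be the mutual information between independent noisy
reports of $z_k$ and $z_l$, under the conditional distribution given the
realized value of $\Xi$. In the rest of this proof, sums run over bits of
packets which are not sampled.

The entropy in $F$ is multilinear in the sampling probabilities of the
$2n$ packets. Its mixed derivative for two packets is minus the mutual
information between their reports, given the other samples. Therefore
\begin{equation}
nd^2(1-\tau)(1-\tau')F_{\tau\tau'}=\E\sum_{k,l}I_\Xi(k,l).
\label{eq:der}
\end{equation}
Likewise, $nd^2(1-\tau)^2F_{\tau\tau}$ is the expected sum of
$I_\Xi(k,k')$ over ordered pairs in different dropped packets, and
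$nd^2(1-\tau')^2F_{\tau'\tau'}$ is the corresponding sum for return
packets. In particular, $F$ is convex in each variable.

We next find a scale at which $F$ is almost bilinear. By Lemmas
\ref{lm:drop} and \ref{lm:return} and data processing,
$$F(\tau,0)\le\delta,\qquad F(0,\tau')\le3\tau'(\delta+2\tau').$$
Set $\rho(x,y):=F(x,y)/(xy)$. For $x\le\bar x\le1$ and $y\le\bar y\le1$,
convexity in the first variable and then in the second gives
$$\rho(x,y)\le\rho(\bar x,\bar y)+\frac{\delta+F(0,y)}{xy}.$$
The last term is $O(1/m)$ if $x\ge\tau_0$ and $\tau_0'\le y\le2x/m$. Thus
the nonnegative numbers $\rho_j:=\rho(2^j\tau_0,2^j\tau_0')$, $0\le j\le
m$, are at most $\rho(1,1)+O(1/m)=O(1)$. Hence
$\rho_{j+1}-\rho_j\le O(1/m)$ for some $j<m$. On the rectangle
$[2^j\tau_0,2^{j+1}\tau_0]\times[2^j\tau_0',2^{j+1}\tau_0']$ we then have
$$F(\tau,\tau')=\tau\tau'[\rho_j+O(1/m)],\qquad
\rho_j\ge\phi/d-O(1/m),$$
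where the second bound uses (\ref{eq:hyp}).

Choose $(\tau,\tau')=(2^j\tau_0\xi,2^j\tau_0'\xi')$ at random, where
$\xi,\xi'$ are independent with a fixed smooth density supported in
$[1,2]$. Integrating by parts and using $\tau_0'/\tau_0=1/m$, we obtain
\begin{equation}
\E F_{\tau\tau}=O(m^{-2}),\qquad\E F_{\tau'\tau'}=O(1),\qquad
\E F_{\tau\tau'}\ge\phi/d-O(1/m).\label{eq:scale}
\end{equation}
We include $(\tau,\tau')$ in $\Xi$. Since $\tau,\tau'\le2^{-m}$, this
$\Xi$ is light.

We now pass to covariances. Given $\Xi$, let $a_k$ be the mean of
$(-1)^{z_k}$, and set $f_k:=(-1)^{z_k}-a_k$. Define $a_l,f_l$ in the same
way. Write $r_{kl}$, $r_{kk'}$ and $r_{ll'}$ for the inner products of
these functions under the conditional distribution. In sign notation, the
reports of two bits with means $a,a'$ and covariance $r$ have the
distribution
$$\frac14\left[\left(1+\frac{au}{3}\right)\left(1+\frac{a'v}{3}\right)
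+\frac{ruv}{9}\right],\qquad u,v\in\{-1,1\}.$$
This expression is positive for all $(a,a',r)\in[-1,1]^3$. Its mutual
information $\Phi(a,a',r)$ is therefore smooth on this cube. Since $\Phi$
and $\partial\Phi/\partial r$ vanish at $r=0$, the function $\Phi/r^2$ is
smooth too. Together with Pinsker's inequality, this gives absolute
constants $c_1,c_2>0$ such that
\begin{equation}
c_1r^2\le\Phi(a,a',r)\le\Phi(0,0,r)+c_2(|a|+|a'|)r^2.\label{eq:Phi}
\end{equation}
Furthermore, with $c_3:=9^{-4}/12$,
\begin{equation}
\Phi(0,0,r)=\sum_{i\ge1}\frac{(r/9)^{2i}}{2i(2i-1)}
\le\phi r^2-c_3r^2(1-r^2).\label{eq:Phi0}
\end{equation}

Set $\zeta^2:=\sum_{k\ne k'}r_{kk'}^2$ and $\chi^2:=\sum_{l,l'}r_{ll'}^2$.
Pairs in different packets are controlled by (\ref{eq:scale}) and the
lower bound in (\ref{eq:Phi}). Pairs within a dropped packet are
controlled by (U1). Pairs within a return packet contribute at most
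$d^2n$ in total. Using (U1) and (U2) also for the means, we have
\begin{equation}
\E\zeta^2=o(n),\quad\E\chi^2=O(n),\quad
\E\sum_ka_k^2=o(n),\quad\E\sum_l|a_l|=o(n).\label{eq:small}
\end{equation}
In particular, $\E[\zeta\chi]=o(n)$.

For weights $w_l\in[0,1]$, consider the positive operators ${\sf
A}:=\sum_kf_k\otimes f_k$ and ${\sf B}:=\sum_lw_lf_l\otimes f_l$. The
nonzero eigenvalues of ${\sf A}$ are those of the matrix $(r_{kk'})$,
whose diagonal entries are at most one. By monotonicity of eigenvalues,
the positive part of ${\sf A}-{\sf I}$ has Hilbert--Schmidt norm at most
$\zeta$. That of ${\sf B}$ is at most $\chi$. Hence
\begin{equation}
\sum_{k,l}w_lr_{kl}^2={\rm tr}({\sf AB})\le\sum_lw_l+\zeta\chi.
\label{eq:bessel}
\end{equation}
The Cauchy--Schwarz inequality for the operators $\sum_k|a_k|f_k\otimes
f_k$ and $\sum_lf_l\otimes f_l$ gives
\begin{equation}
\sum_{k,l}|a_k|r_{kl}^2\le
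\Bigl(\sum_ka_k^2+\zeta^2\Bigr)^{1/2}\chi.\label{eq:cs}
\end{equation}
By (\ref{eq:small})--(\ref{eq:cs}),
$\E\sum_{k,l}(|a_k|+|a_l|)r_{kl}^2=o(n)$. We therefore have
\begin{align*}
dn\phi-o(n)&\MLeq{a}\E\sum_{k,l}I_\Xi(k,l)\\
&\MLeq{b}\phi\,\E\sum_{k,l}r_{kl}^2
-c_3\E\sum_{k,l}r_{kl}^2(1-r_{kl}^2)+o(n)\\
&\MLeq{c}dn\phi-c_3\E\sum_{k,l}r_{kl}^2(1-r_{kl}^2)+o(n).
\end{align*}
Step (a) follows from (\ref{eq:der}) and (\ref{eq:scale}). Step (b)
follows from (\ref{eq:Phi}) and (\ref{eq:Phi0}). Step (c) follows from
(\ref{eq:bessel}) with $w_l=1$. Thus
$$\E\sum_{k,l}r_{kl}^2\ge dn-o(n),\qquad
\E\sum_{k,l}r_{kl}^2(1-r_{kl}^2)=o(n).$$

Let $\epsilon$ tend to zero sufficiently slowly. Call $l$ {\it matched}
if $r_{kl}^2\ge1-\epsilon$ for some $k$, and let $k(l)$ be such a $k$.
The unmatched indices contribute $o(n)$ to $\E\sum r_{kl}^2$. By
(\ref{eq:bessel}) with the indicator of the matched indices as weights,
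their expected number is $dn-o(n)$. For a matched pair,
$a_k^2,a_l^2\le\epsilon$, so $|r_{kl}+a_ka_l|\ge1-2\epsilon$. Hence, for
a suitable $c_l$, we have $z_l=z_{k(l)}+c_l$ with conditional probability
at least $1-\epsilon$. Defining $k(l),c_l$ arbitrarily for all other
bits, we obtain (\ref{eq:match}). \done

\subsection{Recovery of a Finite Action}

Fix $\Xi$ as in Lemma \ref{lm:match}, and call $k(l)$ the {\it image} of
$l$. We say that a statement holds for {\it most} $i\in[n]$ if it fails
on a set, determined by $\Xi$, of expected size $o(n)$.

\begin{lm}\label{lm:wire}
There are permutations $\sigma_s$ of $[n]$, $s\in\Sigma\cup\{1\}$,
determined by $\Xi$, such that
$$\sum_i\Pr\{{\rm in}_s(x'_i)\ne{\rm out}_s(x_{\sigma_s(i)})\}=o(n).$$
\end{lm}

{\it Proof:} We first show that the following hold for most $i$,
conditionally on $\Xi$.
\begin{itemize}
\item[i)] With probability $1-o(1)$, $z_l=z_{k(l)}+c_l$ for all bits $l$
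of $S'_i$.
\item[ii)] Different bits of $S'_i$ have different images.
\item[iii)] Let ${\cal A}_i$ be the set of times whose dropped packets
contain these images. Every set of bits of these packets which contains
no complete group is within $o(1)$ of uniform in variational distance.
\end{itemize}
Statement i) follows from (\ref{eq:match}). Two bits with the same image
would have an almost constant sum, so ii) follows from (U2).

For iii), let $M\to\infty$ sufficiently slowly. At most $dn/M$ dropped
bits are the image of more than $M$ indices. Adding their values to $\Xi$
gives another light variable. By (\ref{eq:match}) and (U2) for this
variable, the expected number of indices $l$ with such an image is
$o(n)$. Discard the times $i$ containing such an $l$. Each time then lies
in at most $dM$ of the remaining sets ${\cal A}_i$.

Apply fresh independent uniform masks to all dropped packets. By (U1) and
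Property \ref{pr:df} part a), the deficiencies of the masked packets in
the sets ${\cal A}_i$, given $\Xi$ and the masks, sum to $dM\cdot
o(n)=o(n)$. Since $|{\cal A}_i|\le d$, every choice of masks on ${\cal
A}_i$ has probability bounded away from zero. This proves iii).

Fix a time $i$ satisfying i)--iii), with $m$ large. Let $g$ be a share of
$S'_i$ belonging to $s$, and let its inner group have $\nu$ bits. Let
$y_1,\ldots,y_\nu$ be the images of these bits, and let $u,v$ be the
images of $g,h_s$. These $\nu+2$ dropped bits are distinct. With
probability $1-o(1)$ they satisfy
\begin{equation}
y_1+\cdots+y_\nu+(u+c)(v+c')+c''=0,\label{eq:rel}
\end{equation}
where $c,c',c''$ are constants, and $c,c'$ are those attached to $g,h_s$.

Consider the inner groups $\Gamma$ contained in
$\{y_1,\ldots,y_\nu,u,v\}$. Each has at least three bits, so it contains
some $y_a$. Eliminate one such $y_a$ from (\ref{eq:rel}), using that the
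sum over $\Gamma$ is the product $g_\Gamma h_\Gamma$ of its share and its
hub. Let ${\cal Y}_0$ be the set of those $y_a$ which lie in no such
$\Gamma$. The left member of (\ref{eq:rel}) becomes
\begin{equation}
\sum_\Gamma\Bigl(g_\Gamma h_\Gamma+\sum_{z\in\Gamma\cap\{u,v\}}z\Bigr)
+\sum_{y\in{\cal Y}_0}y+(u+c)(v+c')+c''.\label{eq:poly}
\end{equation}
The variables of this polynomial include no complete inner group. They
include at most $2(\nu+2)\le2k_0+8$ shares, and hence no complete outer
group. By iii) they are almost uniform. A nonzero multilinear polynomial
of degree at most two over the binary field is nonzero on at least a
quarter of its inputs. Hence (\ref{eq:poly}) is the zero polynomial.

The monomials $g_\Gamma h_\Gamma$ are distinct. Comparing quadratic
terms, we see that there is exactly one $\Gamma$, and that
$\{u,v\}=\{g_\Gamma,h_\Gamma\}$. In particular $u,v\notin\Gamma$.
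Comparing linear terms, we see that ${\cal Y}_0$ is empty and $c=c'=0$.
Thus $\Gamma$ has $\nu$ bits. The size of an inner group identifies its
payload position, so $g_\Gamma$ and $g$ have the same position.

Let $g$ vary over the shares belonging to $s$. The pairs $\{u,v\}$ are
distinct by ii), and they all contain $v$. Two distinct pairs of a share
and its hub can meet only in the hub. Hence $v$ is the hub $h_s$ of some
dropped packet, whose time we denote by $\sigma_s(i)$. Each outer group
of $S'_i$ belonging to $s$ is then mapped injectively, and so
bijectively, to the outer group of the same position in
$S_{\sigma_s(i)}$, with zero constants. Summing the shares, we obtain
${\rm in}_s(x'_i)={\rm out}_s(x_{\sigma_s(i)})$ with probability
$1-o(1)$.

Define $\sigma_s$ arbitrarily at the remaining times. By Property
\ref{pr:df} part c), the entropy of the hubs $h_s$ of
$S'_1,\ldots,S'_n$ given $\Xi$ is at most
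$\E|\sigma_s([n])|\log2+o(n)$. Hubs are never masked, so by (U3) this
entropy is $n\log2-o(n)$. Hence a change at $o(n)$ expected times makes
$\sigma_s$ a permutation. \done

{\it Proof of Proposition \ref{pro:test} part b):} For each value of
$\Xi$, define an action on $[n]$ by
$$i\cdot s:=\sigma_1^{-1}(\sigma_s(i)),\qquad s\in\Sigma.$$
Let $i$ be uniform on $[n]$ and independent of everything else. Then
$i\cdot w$ has the same property for every word $w$. Apply Lemma
\ref{lm:wire} for $s$ at $i$, and for $1$ at $i\cdot s$. With probability
$1-o(1)$,
$$x'_i(sw)=x_{\sigma_s(i)}(w)=x'_{i\cdot s}(w)\qquad
\mbox{whenever }w,sw\in\mathbb B.$$
Applying this at $i\cdot s^{-1}$ gives the same statement for $s^{-1}$.
By induction on the length of a reduced word, with probability $1-o(1)$,
$$x'_i(w)=x'_{i\cdot w}(1)\qquad\mbox{for all }w\in\mathbb B.$$

The names of $x'_1(1),\ldots,x'_n(1)$ are part of $T^n$. Apply (U3) and
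Property \ref{pr:df} part a) to the sets $\{t,t\cdot w\}$, $t\in[n]$. The
probability that $i\cdot w\ne i$ and that these two times have the same
name is then at most $1/U+o(1)$. Consequently, with probability at least
$1-|\mathbb B|/U-o(1)$,
$$\{w\in\mathbb B:i\cdot w=i\}=\{w\in\mathbb B:x'_i(w)=x'_i(1)\}.$$
The right member is in $\mathbb A$, because $x'_i$ is a chart. Hence some
value of $\Xi$ gives an action in which at least this fraction of the
points is accepted. Letting $m\to\infty$ completes the proof. \done

\appendix[Proofs of Properties \ref{pr:G} and \ref{pr:df}]

{\it Proof of Property \ref{pr:G}:} Monotonicity follows from the
definition. A code with $M_i\ge{\rm e}^{nR_i}$ shows that
$\Omega_\FB^{(\mu,\lambda)}\ge\mu R_1+\lambda R_2+\frac1n\log\Pc$. This
gives one inequality in part a). Conversely, take any code and delete the
messages which the decoders never output. This preserves $M_1M_2\Pc$, and
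so does not decrease $M_1^\mu M_2^\lambda\Pc$. The rates
$R_i=\frac1n\log M_i$ of the new code lie in the stated rectangle, and
$\frac1n\log\Pc\le-G_\FB(R_1,R_2|W)$. This gives the other inequality.

For part b), $k$ copies of a code for $W$, run in parallel, form a code
for $W^k$. Conversely, a code of length $n$ for $W^k$ is a code of length
$kn$ for $W$ which uses the feedback with a delay. \done

{\it Proof of Property \ref{pr:df}:} By the chain rule and monotonicity
under conditioning, for each value $v$ of $V$,
$$\df(U_{{\cal A}_i}|V=v)\le
\sum_{t\in{\cal A}_i}\df(U_t|U^{t-1},V=v).$$
Summing over $i$ gives part a). For part b), generate $\tilde U_t$ from
$({\cal F}_t,U_t)$ and fresh randomness, by a maximal coupling of the
conditional distribution of $U_t$ with the uniform distribution. Given
${\cal F}_t$, the variable $\tilde U_t$ is uniform and independent of
$\tilde U^{t-1}$. The bound follows from the inequalities of Pinsker and
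Jensen. Part c) follows from Fano's inequality for each letter and the
concavity of $h_2$. \done

\end{document}
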